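\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Scenery Reconstruction\\ on Finite Non-Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk on a finite group is reconstructive if the colors it sees determine every coloring of the group up to a shift. On abelian groups, distinct Fourier coefficients guarantee this. Finucane, Tamuz and Yaari asked for a similar condition on non-abelian groups, and Hildebrand showed that a direct generalization is satisfied by no walk. We answer the question. A walk on any finite group is reconstructive if its Fourier matrices have distinct eigenvalues and generic eigenvectors. The condition holds for almost every step distribution and reduces to the known one on abelian groups. On every non-abelian group, distinct eigenvalues alone are not enough. We also give an explicit rational reconstructive walk on every finite group, and we extend the result to unknown observation noise and to periodic colorings of finitely generated groups. The proof considers all step distributions and intersects the solution sets of their moment equations.
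\end{abstract}

\section{Introduction}
Scenery reconstruction asks whether a coloring of a known graph can be recovered from the colors met by a random walk whose position is hidden \cite{bk}. On the integers this is possible for almost every coloring \cite{matzinger} but not for all \cite{lindenstrauss}, and it can also fail on the hypercube \cite{gg}. The results that cover \emph{every} coloring come from commutative settings. Howard \cite{howard} treated nearest-neighbor walks on cycles. Matzinger and Lember \cite{ml} proved that a walk on a cycle suffices whenever the Fourier coefficients of its step distribution are distinct. Finucane, Tamuz and Yaari \cite{fty} extended this to finite abelian groups, and Gross \cite{gross} to L\'evy processes on the torus. Finding a similar sufficient condition for non-abelian groups is posed as an open problem in \cite[Section 7]{fty}. Hildebrand \cite{hildebrand} carried the abelian argument over and proved that the resulting condition holds for no walk on any non-abelian group. To our knowledge, it has remained open whether every finite group has a reconstructive walk at all.

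We settle both questions, by an argument that has a parallel in system identification. Afsharrad and Lall \cite{al} recover the unknown confusion matrix of a Markov decision process (MDP) with known dynamics by \emph{repetitive actions}. Holding one action fixed yields a polynomial equation for the matrix. That equation may have spurious solutions, and these are eliminated by intersecting the solution sets of different actions. A coloring is a deterministic confusion matrix, and each step distribution can serve as an action. We first show that, with moments of logarithmic order, the intersection over all actions contains only the shifts of the true coloring. The main tool is a theorem on multilinear forms that vanish on commuting matrices. We then show that one generic action does the work of all of them, which gives the Fourier condition and the explicit walks.

\section{Problem Formulation}
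Let $G$ be a finite group of order $n\ge2$ with identity $e$. A \emph{scenery} is a map $f$ from $G$ to a finite set of colors. A \emph{shift} of $f$ is a scenery $x\mapsto f(hx)$ with $h\in G$. Given a probability distribution $\gamma$ on $G$, the walk starts at a uniform state $s_0$ and moves by $s_{t+1}=s_tg_{t+1}$, where the steps $g_t$ are independent with law $\gamma$. Only the \emph{record} $(f(s_t))_{t\ge0}$ is observed.

We call $\gamma$ \emph{reconstructive} if any two sceneries whose records have the same law are shifts of one another. This is the definition of \cite{fty}, strengthened from two colors to any number. If $\gamma$ has full support, the ergodic theorem recovers the law of the record from a single trajectory, whatever the starting point.

Let $V=\C^G$, with $\langle u,v\rangle=\frac1n\sum_x\overline{u(x)}v(x)$, and let $\one$ be the constant function. Put $(R_gv)(x)=v(xg)$, so that the transition matrix is $P(\gamma)=\sum_g\gamma(g)R_g$. Let $\calA$ be the span of the $R_g$. Let $\widehat G$ be a complete set of irreducible representations $\rho$, of dimensions $d_\rho$, chosen unitary and with algebraic entries. We write $M_d$ for the complex $d\times d$ matrices. The map $R_g\mapsto(\rho(g))_\rho$ identifies
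\[
\calA=\bigoplus_{\rho\in\widehat G}\calA_\rho,\qquad \calA_\rho=M_{d_\rho},
\]
and respects adjoints. The components of $P(\gamma)$ are the Fourier matrices $\hat\gamma(\rho)=\sum_g\gamma(g)\rho(g)$. Each $\rho$ occurs in $V$ with multiplicity $d_\rho$.

\section{Main Results}
\subsection{Higher-Order Moment Equations}
Let $D_c^f$ denote multiplication by the indicator of $\{f=c\}$. If the action $\gamma$ is repeated and the record is read at times $t_1\le\dots\le t_\ell$ with gaps $m_i=t_{i+1}-t_i$, the Markov property gives
\begin{equation}\label{eq:moment}
\Prob\left[f(s_{t_1})=c_1,\dots,f(s_{t_\ell})=c_\ell\right]
=\left\langle\one,\,D^f_{c_1}P(\gamma)^{m_1}D^f_{c_2}\cdots P(\gamma)^{m_{\ell-1}}D^f_{c_\ell}\one\right\rangle .
\end{equation}
For two consecutive observations, these are the entries of the matrix $C^\top\diag(\pi)PC$ of \cite{al}, where $C$ is the confusion matrix and $\pi$ the stationary distribution. The spurious two-state solution found there can be written $2\one\pi^\top C-C$, and it is removed by changing $\pi$. On a group all actions share the uniform $\pi$, so this solution survives. For example, the subset $\{1,-1,i,j\}$ of the quaternion group has the same pair statistics as its complement under every action, and the two are not shifts. We therefore need $\ell>2$.

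Higher orders bring a new obstacle. The powers of $P(\gamma)$ commute, so \eqref{eq:moment} tests the correlations of $f$ only on commuting elements of $\calA$. A term such as $\tr(Y[a_1,a_2])$ is invisible to every action. We show that such terms need more room than the multiplicities in $V$ provide, with one exception.

A \emph{torus} of $M_d$ is the algebra of all matrices that are diagonal in a given basis. A torus of $\calA$ is a direct sum of tori of the $\calA_\rho$. A multilinear form \emph{vanishes on tori} if it is zero whenever its arguments lie in a common torus. A \emph{train} on $M_d$ with \emph{widths} $\mu_1,\dots,\mu_k\ge1$ is a form
\begin{equation}\label{eq:train}
\Phi(a_1,\dots,a_k)=E_k\Bigl(a_k\,E_{k-1}\bigl(\cdots a_2\,E_1(a_1v)\cdots\bigr)\Bigr),\qquad a_j\in M_d,
\end{equation}
where $v\in\C^{d\times\mu_1}$, the maps $E_j:\C^{d\times\mu_j}\to\C^{d\times\mu_{j+1}}$ are linear for $j<k$, and $E_k$ is a linear functional on $\C^{d\times\mu_k}$. The name is borrowed from tensor trains \cite{oseledets}.

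\begin{theorem}\label{thm:train}
Let $\Phi$ be a train on $M_d$ that vanishes on tori, with $\mu_1+\dots+\mu_k\le2d$. Then $\Phi=0$, unless $k=2$ and $\mu_1=\mu_2=d$.
\end{theorem}
Section \ref{sec:p1} contains the proof. The statement is sharp for $d\ge2$. For non-scalar $Y$, the form $\tr([Y,a_1]a_2)$ is a nonzero train of widths $(d,d)$ that vanishes on tori, and its product with an entry of $a_3$ has total width $2d+1$.

Comparing two sceneries involves two copies of $V$, which gives total width at most $2d_\rho$. A trace identity excludes the exceptional case, and we obtain the following.

\begin{theorem}\label{thm:all}
Suppose that $f'$ is not a shift of $f$. Then there are $\ell\le\log_2n+1$, colors $c_1,\dots,c_\ell$ and gaps $0\le m_i\le n-1$ for which the right-hand sides of \eqref{eq:moment} for $f$ and for $f'$ are different polynomials in $(\gamma(g))_{g\in G}$.
\end{theorem}
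Section \ref{sec:p2} contains the proof.

\subsection{Reconstruction from a Single Action}
The next theorem answers the question of \cite{fty}.

\begin{theorem}\label{thm:fourier}
A step distribution $\gamma$ on a finite group is reconstructive if both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item The $\sum_\rho d_\rho$ eigenvalues of the matrices $\hat\gamma(\rho)$, $\rho\in\widehat G$, are pairwise distinct.
\item Their eigenvectors can be scaled to have first coordinate $1$, and the remaining $\sum_\rho d_\rho(d_\rho-1)$ coordinates are then algebraically independent over $\Q$.
\end{enumerate}
Both conditions hold whenever the numbers $\gamma(g)$, $g\ne e$, are algebraically independent, and hence for Lebesgue-almost every $\gamma$.
\end{theorem}
Section \ref{sec:p3} contains the proof. On an abelian group (ii) is vacuous and (i) is the condition of \cite{ml,fty}. On every other group, some hypothesis beyond (i) is needed.

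\begin{theorem}\label{thm:sharp}
Every finite non-abelian group has a rational step distribution of full support that satisfies (i) and is not reconstructive, even for two colors.
\end{theorem}
Section \ref{sec:p4} contains the proof. Transcendental weights can nevertheless be avoided, and a short window of the record is enough.

\begin{theorem}\label{thm:rational}
Let $N=(n-1)\lfloor\log_2n\rfloor$. There is a nonzero homogeneous integer polynomial $Q_G$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $Q_G(\gamma)\neq0$, the law of the first $N+1$ observed colors determines every scenery up to a shift.
\item Enumerate $G$ as $h_0,\dots,h_{n-1}$ in any order, and put $b=n^{N+1}+1$. If $\gamma(h_i)$ is proportional to $b^{(N+1)^i}$, then $Q_G(\gamma)\ne0$.
\item If $\gamma$ is proportional to independent uniform weights in $\{1,\dots,n^{2n+3}\}$, then $Q_G(\gamma)\ne0$ with probability at least $1-1/n$.
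\end{enumerate}
\end{theorem}
Section \ref{sec:p5} contains the proof. In particular, the reconstructive walks contain a dense open subset of the simplex.

\subsection{Noisy and Periodic Sceneries}
In a \emph{noisy scenery}, each visit to $x$ reports the color $c$ with probability $C_{xc}$, independently given the walk. A scenery on an infinite group is \emph{periodic} if it has finitely many shifts. Periodic sceneries on $\mathbb Z$ were the original setting of \cite{howard,ml}.

\begin{theorem}\label{thm:ext}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\gamma$ is reconstructive and $P(\gamma)$ is invertible, the law of the record determines every confusion matrix $C$ up to a shift of its rows. This applies to almost every $\gamma$ and to the walk of Theorem \ref{thm:rational}(b).
\item Every finitely generated group has a step distribution for which a single record of any periodic scenery almost surely identifies it, up to a shift, among all periodic sceneries. No bound on the period is required.
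\end{enumerate}
\end{theorem}
Section \ref{sec:p6} contains the proof.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:train}}\label{sec:p1}
We begin with two arguments. Part (a) below is essentially due to Bre\v{s}ar and \v{S}emrl \cite{bs}. We derive it from Herstein's theorem \cite{herstein}: on a prime ring of characteristic other than $2$, an additive map $\phi$ with $\phi(a^2)=a\phi(a)+\phi(a)a$ is a derivation.

\begin{lemma}\label{lem:two}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A bilinear form on $M_d$ that vanishes on tori equals $\tr([Y,a_1]a_2)$ for some $Y\in M_d$.
\item Let $Y$ be non-scalar. If $[Y,a]\xi=0$ for all $a$, then $\xi=0$. If $v$ is a matrix with $d$ rows such that $av=0$ implies $[Y,a]=0$, then $v$ has rank $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write the form as $\tr(\phi(a_1)a_2)$ with $\phi$ linear. Let $p$ be an idempotent and $q=I-p$. The algebras $pM_dp$ and $qM_dq$ are spanned by idempotents, each of which shares a torus with $p$. Hence $p\phi(p)p=q\phi(p)q=0$, which gives $\phi(p)=p\phi(p)+\phi(p)p$. Applying this to orthogonal idempotents $p,p'$ and to their sum yields
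\[
p\phi(p')+\phi(p')p+p'\phi(p)+\phi(p)p'=0 .
\]
So $\phi(a^2)=a\phi(a)+\phi(a)a$ for diagonalizable $a$, and by continuity for all $a$. Thus $\phi$ is a derivation, and linear derivations of $M_d$ are inner.

(b) If either claim fails, there are vectors $\xi,\eta$ with $\eta^\top\xi=1$ and $[Y,\zeta\eta^\top]\xi=0$ for all $\zeta$. (For the second claim, choose $\eta\ne0$ with $\eta^\top v=0$.) This says that $Y\zeta=(\eta^\top Y\xi)\zeta$ for all $\zeta$, so $Y$ is scalar.
\end{proof}

Three operations preserve the form \eqref{eq:train}. Fixing an argument deletes its width. Restricting all arguments to $qM_dq\cong M_{d-1}$, for an idempotent $q$ of rank $d-1$, keeps the widths. Transposing all arguments and reversing their order reverses the widths, as one sees by dualizing the $E_j$. This reversal also preserves vanishing on tori.

We induct on $k$, for all $d$ at once. For $k=1$, the claim holds because idempotents span $M_d$. For $k=2$ and $\Phi\ne0$, Lemma \ref{lem:two} shows that $v$ has rank $d$. So $\mu_1\ge d$, and by reversal $\mu_2\ge d$, which is the exceptional case.

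Let $k\ge3$. Call a train on $M_d$ \emph{short} if it has fewer than $k$ arguments and total width less than $2d$. By induction, a short train that vanishes on tori is zero. Since $I$ lies in every torus, it follows that
\begin{equation}\label{eq:unit}
\Phi(a_1,\dots,a_k)=0\quad\text{whenever some }a_j=I .
\end{equation}

\paragraph{Step 1: a width equal to one.}
If $\mu_j=1$, then $\Phi=\psi^\top a_j\varphi$ for vectors $\varphi=\varphi(a_1,\dots,a_{j-1})$ and $\psi=\psi(a_{j+1},\dots,a_k)$ whose coordinates are short trains or constants. Let $\epsilon_1$ be the first standard basis vector. Take $Z\in GL_d$, put $a_j=Z\epsilon_1\epsilon_1^\top Z^{-1}$, and put $a_i=Z\Lambda_iZ^{-1}$ with $\Lambda_i$ diagonal for $i\ne j$. Then
\[
(\psi^\top Z\epsilon_1)\,(\epsilon_1^\top Z^{-1}\varphi)=0
\]
for all $Z$ and $\Lambda_i$. The parameters range over an irreducible variety, so one factor vanishes identically. We may permute the columns of $Z$ together with the entries of the $\Lambda_i$ without changing the $a_i$, $i\ne j$. Hence all of $\psi$, or all of $\varphi$, vanishes on tori. That vector is then zero, and so is $\Phi$.

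From now on all $\mu_j\ge2$, so $d\ge k$. After a reversal we may assume $\mu_1\le\mu_k$. Since $\mu_1+\mu_k\le2d-2(k-2)$,
\begin{equation}\label{eq:cases}
\mu_1\le d-k+1\qquad\text{or}\qquad\mu_1=\mu_k=d-k+2<d .
\end{equation}

\paragraph{Step 2: restriction to dimension $d-1$.}
We claim that for every rank-one idempotent $p$, with $q=I-p$,
\begin{equation}\label{eq:corner}
\Phi(p,a_2,\dots,a_k)=0\quad\text{for all }a_2,\dots,a_k\in qM_dq .
\end{equation}
The left side is a train on $M_{d-1}$ that vanishes on tori and has total width at most $2(d-1)$. By induction it is zero, unless $k=3$ and $\mu_2=\mu_3=d-1$.

Suppose that in this case \eqref{eq:corner} fails for some $p$. The rank-one idempotents form an irreducible variety, so it fails for a dense set of $p$. For such $p$, Lemma \ref{lem:two} shows that $qE_1(pv)$ has rank $d-1=\mu_2$. As $a$ runs over $qM_dq$, the product $aE_1(pv)$ therefore runs over all matrices $qh$ with $h\in\C^{d\times\mu_2}$. Also $\Phi(p,a,p)=0$ for these $a$, because $qM_dq$ is spanned by idempotents. Hence
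\[
E_3\bigl(p\,E_2(qh)\bigr)=0\quad\text{for all }h,
\]
and by continuity this holds for every rank-one idempotent $p$. Now let $a_1$ be arbitrary, and let $a_2$ and $p$ lie in a common torus. Then $pa_2=\lambda p$ for a scalar $\lambda$, so $a_2=\lambda I+q(a_2-\lambda I)$. The last display and \eqref{eq:unit} give $\Phi(a_1,a_2,p)=0$. Thus the short train $\Phi(a_1,\cdot,\cdot)$ vanishes on tori and is zero. This contradicts the failure of \eqref{eq:corner}, and the claim follows.

\paragraph{Step 3: removing the orthogonality constraints.}
We claim that for all $\xi\neq0$ and all $\eta$,
\begin{equation}\label{eq:kill}
\Phi(\xi\eta^\top,a_2,\dots,a_k)=0\quad\text{whenever }a_2\xi=\dots=a_k\xi=0 .
\end{equation}
By linearity we may take $a_i=\xi_i\eta_i^\top$ with $\eta_i^\top\xi=0$. Fix $\xi$ and the $\eta_i$, and write the left side as a multilinear function $F(\eta,\xi_2,\dots,\xi_k)$. Then
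\begin{equation}\label{eq:orth}
F=0\quad\text{whenever }\eta^\top\xi_2=\dots=\eta^\top\xi_k=0 .
\end{equation}
Indeed, if $\eta^\top\xi\ne0$, this is \eqref{eq:corner} with $p=\xi\eta^\top/\eta^\top\xi$. For other nonzero $\eta$, perturb $\eta$, project the $\xi_i$ onto the kernel of the perturbed $\eta^\top$, and pass to the limit.

By \eqref{eq:train}, $F$ is unchanged if we add to $\eta$ an element of $K$, or to $\xi_k$ an element of $K'$, where
\[
K=\{\theta:\theta^\top v=0\},\qquad K'=\{\zeta:E_k(\zeta\nu^\top)=0\text{ for all }\nu\in\C^{\mu_k}\}.
\]
These spaces have dimensions at least $d-\mu_1$ and $d-\mu_k$.

In the first case of \eqref{eq:cases}, $\dim K\ge k-1$. For generic $\xi_2,\dots,\xi_k$, the functionals $\theta\mapsto\theta^\top\xi_i$ are independent on $K$. So some element of $\eta+K$ annihilates every $\xi_i$, and $F=0$ by \eqref{eq:orth}.

In the second case, fix a subspace $K_0\subseteq K$ of dimension $k-2$ and a nonzero $\zeta\in K'$. Generic $\xi_2,\dots,\xi_{k-1}$ give independent functionals on $K_0$, and their span does not contain $\zeta$. Let $\eta'$ be the unique element of $\eta+K_0$ that annihilates them. As $\eta$ varies, $\eta'$ runs over their whole annihilator, so $\eta'^\top\zeta\ne0$ for generic $\eta$. Adding a multiple of $\zeta$ to $\xi_k$ then makes $\eta'^\top\xi_k=0$, and again $F=0$.

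In both cases $F$ vanishes on a dense set, which proves \eqref{eq:kill}.

\paragraph{Step 4: conclusion.}
Let $a_2,\dots,a_k$ lie in a torus, and let $\xi$ be one of its basis vectors, with $a_i\xi=\lambda_i\xi$. By \eqref{eq:unit} and \eqref{eq:kill}, for every $\eta$,
\[
\Phi(\xi\eta^\top,a_2,\dots,a_k)=\Phi(\xi\eta^\top,a_2-\lambda_2I,\dots,a_k-\lambda_kI)=0 .
\]
These matrices $\xi\eta^\top$ span $M_d$. So for every $a_1$ the short train $\Phi(a_1,\cdot,\dots,\cdot)$ vanishes on tori, and $\Phi=0$. \qed

\subsection{Proof of Theorem \ref{thm:all}}\label{sec:p2}
We use the classical description of a function of a Markov chain by matrix products \cite{blackwell}. A \emph{word of order $\ell$} is a formal product
\[
W=a_\ell D_{c_\ell}a_{\ell-1}\cdots a_1D_{c_1}a_0,\qquad a_t\in\calA ,
\]
and $a_t$ is its \emph{coefficient at level $t$}. Orders add when words are multiplied. The adjoint word $W^*$ has coefficient $a_{\ell-t}^*$ at level $t$. Let $W^f$ be the operator obtained by substituting $D^f_c$ for $D_c$, and put
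\[
\delta(W)=\langle\one,W^f\one\rangle-\langle\one,W^{f'}\one\rangle .
\]
This is multilinear in the coefficients, and $\delta(W^*)=\overline{\delta(W)}$.

\paragraph{Step 1: the least distinguishing order.}
Let $\nu$ be the signed measure on sceneries that has, for each $x\in G$, mass $1/n$ at $f(x\,\cdot)$ and mass $-1/n$ at $f'(x\,\cdot)$. It is nonzero because $f'$ is not a shift of $f$. The operator $R_gD^f_cR_g^{-1}$ multiplies by the indicator of $\{x:f(xg)=c\}$. Hence the marginals of $\nu$ on $\ell$ coordinates are values of $\delta$ on words of order $\ell$. In particular $\delta\neq0$. Let $L\ge1$ be the least order of a word with $\delta(W)\ne0$.

A nonzero signed measure whose marginals on fewer than $L$ coordinates all vanish has at least $2^L$ support points. This is the null design bound of \cite{fp}, and it follows by induction on $L$, the case $L=0$ being trivial. For $L\ge1$ the total mass is zero, so two support points differ in some coordinate. Restricting to either value of that coordinate gives a nonzero measure satisfying the hypothesis for $L-1$. Applied to $\nu$, the bound gives $2^L\le2n$.

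Minimality of $L$ also gives a trace identity:
\begin{equation}\label{eq:trace}
\Tr W^f=\Tr W^{f'}\quad\text{for every word $W$ of order less than $L$.}
\end{equation}
It suffices to check this when all coefficients are of the form $R_g$. Then $W^f$ is a multiplication operator times some $R_h$, with $h$ independent of $f$. Its trace is $n\langle\one,W^f\one\rangle$ if $h=e$, and $0$ otherwise.

\paragraph{Step 2: words of order $L$ give trains.}
Let $F_t\subseteq V\oplus V$ be the span of the pairs $(W^f\one,W^{f'}\one)$ over words of order at most $t$, with $F_{-1}=0$. These are $\calA$-modules. Let $\mu_\rho(t)$ be the multiplicity of $\rho$ in $B_t=F_t/F_{t-1}$. Since $\rho$ has multiplicity $2d_\rho$ in $V\oplus V$,
\begin{equation}\label{eq:budget}
\mu_\rho(0)+\dots+\mu_\rho(L)\le2d_\rho .
\end{equation}
The module $B_0$ is the trivial representation. Each $D^f_c\oplus D^{f'}_c$ induces linear maps $B_{t-1}\to B_t$. The functional $(v,v')\mapsto\langle\one,v-v'\rangle$ vanishes on $F_{L-1}$, so it is defined on $B_L$. For a word of order $L$, the value $\delta(W)$ can therefore be computed by passing through $B_0,\dots,B_L$, with $a_t$ acting on $B_t$.

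An element of $\calA_\rho$ acts on $B_t$ by projecting onto the $\rho$-isotypic part $\C^{d_\rho\times\mu_\rho(t)}$ and multiplying on the left. So let the coefficients at levels $t_1<\dots<t_k$ vary in $\calA_\rho$, and fix everything else. Then $\delta(W)$ is a train with widths $\mu_\rho(t_1),\dots,\mu_\rho(t_k)$, or is zero if one of these numbers is zero.

\paragraph{Step 3: replacing tori by full matrix algebras.}
For $J\subseteq\widehat G$, consider the following statement.
\begin{quote}
$H(J)$: for every choice of tori $T_\sigma\subseteq\calA_\sigma$, $\sigma\notin J$, the function $\delta$ vanishes on all words of order $L$ with coefficients in $\bigoplus_{\sigma\in J}\calA_\sigma\oplus\bigoplus_{\sigma\notin J}T_\sigma$.
\end{quote}
We show that $H(J)$ implies $H(J\cup\{\rho\})$ for $\rho\notin J$. We may assume $d=d_\rho\ge2$. It suffices to treat tori $T_\sigma$ given by orthonormal bases. Indeed, $\delta$ depends holomorphically on the bases, and a holomorphic function on a product of general linear groups that vanishes on the unitary tuples is zero. For such tori, the algebra
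\[
\calC=\bigoplus_{\sigma\in J}\calA_\sigma\oplus\bigoplus_{\sigma\notin J\cup\{\rho\}}T_\sigma
\]
is closed under adjoints.

By multilinearity, we may assume that each coefficient lies either in $\calC$ or in $\calA_\rho$. Fix the former, and view $\delta(W)$ as a function $\Phi$ of the latter. If there are none of the latter, $H(J)$ applies directly. Otherwise $\Phi$ is zero or a train, and it vanishes on tori by $H(J)$. Suppose that $\Phi\neq0$. By \eqref{eq:budget} and Theorem \ref{thm:train}, it has exactly two arguments, at levels $t_1<t_2$ with $\mu_\rho(t_1)=\mu_\rho(t_2)=d$. The next step rules this out.

\paragraph{Step 4: the exceptional case.}
By \eqref{eq:budget}, $\mu_\rho$ vanishes at all other levels. Take a word $W$ of the above form with $\delta(W)\neq0$. Then $\delta(W^*)\ne0$, so $\mu_\rho$ is positive at $L-t_2$ and at $L-t_1$. Hence $t_1+t_2=L$. Also $t_1\ge1$, because $B_0$ is trivial. We may thus write
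\[
\Phi(a,b)=\delta(W_3\,b\,W_2\,a\,W_1),
\]
where $W_1$ and $W_3$ have order $t_1<L/2$, and $W_2$ has order $L-2t_1<L$.

For any words $X,X'$ of order $t_1$ we have $\delta(X^*X')=0$. So $X^f\one\mapsto X^{f'}\one$ defines an $\calA$-linear isometry between two submodules of $V$. Their orthogonal complements are equivalent unitary representations, so the isometry extends to a unitary $U$ on $V$ that commutes with $\calA$. Let $z$ be the unit of $\calA_\rho$, and set
\[
v=zW_1^f\one,\qquad u=z(W_3^*)^f\one,\qquad \Delta=z\bigl(W_2^f-U^*W_2^{f'}U\bigr)z .
\]
Then $\Phi(a,b)=\langle u,b\Delta av\rangle$. By \eqref{eq:trace},
\begin{equation}\label{eq:tracezero}
\Tr(a\Delta)=\Tr(aW_2^f)-\Tr(aW_2^{f'})=0\qquad(a\in\calA_\rho).
\end{equation}

Identify $zV$ with $M_d$ so that $\calA_\rho$ acts by left multiplication and the inner product is $\tr(u^*h)$. Then $\Phi(a,b)=\tr(\Delta(av)u^*b)$. By Lemma \ref{lem:two}, there is a non-scalar $Y$ with
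\begin{equation}\label{eq:Y}
\Delta(av)\,u^*=[Y,a]\qquad(a\in M_d),
\end{equation}
and $v$ is invertible.

Since $\calC$ is closed under adjoints, $H(J)$ also applies to the words $W_3\,b\,W_2\,a\,W_3^*$, which have order $L$. Hence $\Delta(au)u^*=[Y',a]$ for some $Y'$. With $\kappa=uv^{-1}$, comparison with \eqref{eq:Y} gives $[Y,a\kappa]=[Y',a]$. Taking $a=I$ shows $[Y,\kappa]=0$, so $[Y,a]\kappa=[Y',a]$ for all $a$. Apply this to a product $ab$ and expand both sides by the Leibniz rule. The result is
\[
[Y,a]\,[b,\kappa]=0\qquad(a,b\in M_d).
\]
By Lemma \ref{lem:two}(b), $[b,\kappa]=0$ for all $b$. So $\kappa$ is a scalar, and it is nonzero because $\Phi\ne0$. Now \eqref{eq:Y} reads
\[
\bar\kappa\,\Delta(h)=Yh\,(v^*v)^{-1}-h\,v^{-1}Y(v^*)^{-1}\qquad(h\in M_d).
\]
The operator $h\mapsto AhB$ has trace $\tr A\,\tr B$. For every $a$ with $\tr a=0$, equation \eqref{eq:tracezero} therefore gives
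\[
\tr(aY)\,\tr\bigl((v^*v)^{-1}\bigr)=0 .
\]
The second factor is positive, so $Y$ is scalar. This contradiction proves $H(J\cup\{\rho\})$.

\paragraph{Step 5: conclusion.}
The statement $H(\widehat G)$ is false by the choice of $L$, so $H(\emptyset)$ is false. Hence some word of order $L$ with coefficients in a torus $T$ of $\calA$ has $\delta\ne0$. Choose $\gamma\in\C^G$ such that $P(\gamma)\in T$ has $\dim T$ distinct eigenvalues. Since $\dim T\le n$, the powers $P(\gamma)^m$ with $0\le m\le n-1$ span $T$. Expand the coefficients at levels $1,\dots,L-1$ in these powers. The two outer coefficients contribute only scalar factors. At least one term of the expansion is nonzero, and it gives the required instance of \eqref{eq:moment}, with $\ell=L\le\log_2n+1$. \qed

\subsection{Proof of Theorem \ref{thm:fourier}}\label{sec:p3}
Suppose that the records of $f$ and $f'$ have the same law under $\gamma$, and define $\delta$ as above. For a tuple $Z=(Z_\rho)$ of invertible matrices, let $p_{\rho,i}(Z)=Z_\rho\epsilon_i\epsilon_i^\top Z_\rho^{-1}\in\calA_\rho$. Let the columns of $Z^0_\rho$ be the scaled eigenvectors of $\hat\gamma(\rho)$. As in the abelian case \cite{ml}, condition (i) makes each $p_{\rho,i}(Z^0)$ a polynomial in $P(\gamma)$. By \eqref{eq:moment}, $\delta$ vanishes on all words with these coefficients.

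Fix such a word, and replace $Z^0$ by a variable tuple $Z$ whose first rows consist of ones. By Fourier inversion, $\delta$ becomes a rational function of the other entries, with algebraic coefficients. It vanishes at $Z^0$, so by (ii) it vanishes identically. Rescaling columns does not change $p_{\rho,i}(Z)$, so by continuity it vanishes for all invertible $Z$. Thus $\delta$ is zero on every word whose coefficients lie in a torus of $\calA$. The union of these tori is dense in $\calA$, so all the polynomials \eqref{eq:moment} agree for $f$ and $f'$. By Theorem \ref{thm:all}, $f'$ is a shift of $f$.

Now let the $\gamma(g)$, $g\ne e$, be algebraically independent. Condition (i) says that the discriminant of the characteristic polynomial of $\bigoplus_\rho\hat\gamma(\rho)$ is nonzero. This discriminant is a nonzero homogeneous polynomial in $\gamma$ with algebraic coefficients. It stays nonzero as a polynomial after substituting $\gamma(e)=1-\sum_{g\neq e}\gamma(g)$, so (i) holds.

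Scale each eigenvector so that its first nonzero coordinate is $1$. List the coordinates that follow these leading ones, together with the eigenvalues for nontrivial $\rho$. The list has at most
\[
\sum_\rho d_\rho(d_\rho-1)+\sum_\rho d_\rho-1=n-1
\]
entries. Over $\overline\Q$ it generates a field containing every $\gamma(g)$, so that field has transcendence degree at least $n-1$. The list therefore has exactly $n-1$ entries, and they are algebraically independent. This gives (ii). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:p4}
We first find $S\subseteq G$ and $h\in G$ such that $Sh$ is not a left translate of $S$. If $h^{-1}gh\notin\{g,g^{-1}\}$ for some $g,h$, take $S=\{e,g\}$. Otherwise, two non-commuting elements $i,j$ invert each other under conjugation, so they generate a quaternion group, with $k=ij$. Take $S=\{1,i,j\}$ and $h=i$. If $xS=Si=\{i,-1,-k\}$, then $x\in\{i,-1,-k\}$. But $iS$ contains $k$, while $-S$ and $-kS$ contain $-j$.

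The complex functions $\gamma$ with $\gamma(h^{-1}gh)=\gamma(g)$ for all $g$ are those for which each $\hat\gamma(\rho)$ commutes with $\rho(h)$. Since $\rho(h)$ is diagonalizable, some of them satisfy (i). The discriminant of Section \ref{sec:p3} is thus a nonzero homogeneous polynomial in the values of $\gamma$ on the orbits of conjugation by $h$. Choose positive rational values at which it is nonzero, and normalize. For this $\gamma$, the processes $(s_t)$ and $(s_th)$ have the same law. So the indicators of $S$ and $Sh$ have records with the same law. \qed

\subsection{Proof of Theorem \ref{thm:rational}}\label{sec:p5}
Two sceneries whose first observations have the same law use the same colors, which we may take from $\{1,\dots,n\}$. There are at most $n^{2n}$ pairs of sceneries with these colors. For each pair that is not related by a shift, let $q_{f,f'}$ be $n$ times the difference of the two polynomials in Theorem \ref{thm:all}. It is nonzero and homogeneous of degree $m=\sum_i m_i\le N$. Each of the $n^m$ sequences of steps contributes a monomial times an integer in $[-n,n]$. So the coefficients are integers of absolute value at most $n^{N+1}$. Let $Q_G$ be the product of the $q_{f,f'}$. Then (a) holds.

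The substitution $\gamma(h_i)=y^{(N+1)^i}$ sends distinct monomials of degree at most $N$ to distinct powers of $y$. It turns $q_{f,f'}$ into a nonzero integer polynomial with the same coefficients. A nonzero integer root must divide the lowest nonzero coefficient, so $b$ is not a root. Homogeneity gives (b).

By the Schwartz--Zippel lemma \cite{schwartz}, a nonzero polynomial of degree $r$ vanishes with probability at most $r/M$ at a point with independent uniform coordinates in $\{1,\dots,M\}$. Since $\deg Q_G\le Nn^{2n}\le n^{2n+2}$, this gives (c). \qed

\subsection{Proof of Theorem \ref{thm:ext}}\label{sec:p6}
(a) Suppose that $C$ and $C'$ give records with the same law. For gaps $m_i\ge1$, equation \eqref{eq:moment} holds with $D_c^f$ replaced by multiplication by the column $C_{\cdot c}$. As $P=P(\gamma)$ is invertible, $I$ is a linear combination of $P,\dots,P^n$. So the right-hand sides for $C$ and $C'$ also agree when some gaps are zero. We may therefore replace each column by any polynomial in the columns. By interpolation on the finitely many rows of $C$ and $C'$, the indicator of each row value is such a polynomial. Hence the noiseless sceneries $x\mapsto C_{x\cdot}$ and $x\mapsto C'_{x\cdot}$, whose colors are rows, have records with the same law. They are therefore shifts of one another.

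The matrix $P(\gamma)$ is invertible for almost every $\gamma$. It is invertible for the walk of Theorem \ref{thm:rational}(b), because one step has probability greater than $1/2$.

(b) Enumerate the group $\Gamma$, give its $i$th element an independent weight uniform in $(0,2^{-i})$, and normalize to obtain $\gamma$. For each nontrivial finite quotient $G$, the unnormalized weights of the cosets are independent and have densities. So $Q_G$ is almost surely nonzero at the image of $\gamma$. A finitely generated group has countably many normal subgroups of finite index, so we can fix one $\gamma$ that works for all of them.

Any two periodic sceneries factor through a common finite quotient $G$, because their stabilizers contain a common normal subgroup of finite index. The projected walk has full support. Hence the frequencies of color strings in the record converge almost surely to their stationary probabilities. By Theorem \ref{thm:rational}(a), these limits agree for two sceneries only if they are shifts on $G$, and hence on $\Gamma$. \qed

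\section{Examples}
We illustrate the results with two exact computations.

On the quaternion group, let $\gamma$ be uniform on $\{i,j,-j\}$. The one-dimensional representations give the eigenvalues $\pm1$ and $\pm\frac13$, and the two-dimensional one gives $\pm\frac13\sqrt{-1}$. Thus (i) holds. However, $\gamma$ is invariant under conjugation by $i$, so it does not distinguish $S=\{1,i,j\}$ from $Si$. For a general action, put $\tau_g=\frac12(\gamma(g)-\gamma(-g))$. Summing over the middle state gives
\[
\Prob[s_0,s_1,s_2\in S]-\Prob[s_0,s_1,s_2\in Si]=-\tfrac12\,\tau_i(\tau_j+\tau_k).
\]
So almost every action removes this spurious solution with three observations, in agreement with Theorem \ref{thm:all}.

On an abelian group, generic weights on any generating set have distinct Fourier coefficients, and so are reconstructive. This already fails on the symmetric group $S_3$. Let $S_3$ act on $\{1,2,3\}$ on the right, and let $\gamma$ give arbitrary positive weights to $(12)$ and $(123)$ only. Let $f_1$ and $f_2$ be the indicators of the stabilizers of $1$ and $2$. Distinct subgroups are not translates, so these are not shifts. The record of $f_r$ is the stationary renewal process of visits to $r$ by the induced chain on $\{1,2,3\}$. That chain always moves from $1$ to $2$, and it enters $2$ only from $1$. The return times to $1$ and to $2$ therefore have the same law, and so do the two records.

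\section{Conclusion and Future Work}
Almost every random walk on a finite group reconstructs every scenery, with or without observation noise. The Fourier criterion of the abelian theory extends to all finite groups once a condition on eigenvectors is added. Although one repeated action probes only commuting operators, the multiplicities of the regular representation, together with a trace identity, prevent a spurious solution from surviving all actions.

Several questions remain. Condition (ii) is sufficient but not necessary, as Theorem \ref{thm:rational} shows, and we do not have an exact description of the reconstructive walks. The example on $S_3$ raises the question of which generating sets support one. Symmetric step distributions on non-abelian groups are not covered by our genericity statements. Finally, our bounds concern the length of the observation window. Whether every finite group has a walk that allows reconstruction from polynomially many steps is not addressed here.

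\end{document}
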